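\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IH}{\mathbb{H}}
\newcommand{\dd}{{\rm d}}
\newcommand{\grad}{{\rm grad}\,}
\newcommand{\Hess}{{\rm Hess}\,}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{\textbf{Convex Envelopes on Surfaces of Nonzero Curvature Are Smooth off the Contact Set and the Affine Segments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\textbf{Abstract.}} \textit{We consider the geodesically convex envelope of a lower semicontinuous function, bounded below, on a Riemannian surface whose curvature does not vanish. We prove that the envelope is $C^\infty$ near every interior point of its domain which is not a contact point and lies on no geodesic segment along which the envelope is affine. The slopes of these segments form a set of Hausdorff dimension at most $1/2$. The reason is that curvature turns the homogeneous Monge--Amp\`ere equation into a uniformly parabolic equation whose time variable is the length of the gradient. When $M$ is a Hadamard surface of negative curvature, we deduce that the closed convex hull of $m$ points in $M\times\IR$, if it has interior points, has a $C^\infty$ boundary outside the given points and at most $4m$ geodesic segments. For three points this boundary consists of three edges and two $C^1$ discs, each of which is $C^\infty$ off at most one segment.}

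\bigskip
{\noindent\textbf{Keywords.}} \textit{Hadamard manifold; affine function; convex envelope; convex hull; homogeneous Monge--Amp\`ere equation; curve shortening flow}

\section{Introduction}

Let $M$ be a smooth Riemannian manifold and let $F:M\to(-\infty,+\infty]$ be lower semicontinuous and bounded below. The convex envelope of $F$ is the function
\begin{equation}\label{env}
u:=\sup\{g:\ g\le F,\ g\mbox{ is lower semicontinuous and geodesically convex}\}.
\end{equation}
Points at which $u=F<+\infty$ are called \emph{contact points}. The remaining interior points of ${\rm dom}\,u$ form an open set, the \emph{free region}. A geodesic segment of positive length along which $u$ is affine is called an \emph{affine segment}. If $M=\IR^2$, the supremum in \eqref{env} may be taken over affine functions, and the following facts are classical.

{\bf(a)} Every point of the free region lies on an affine segment.

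{\bf(b)} The convex hull of a finite subset of $M\times\IR$ is a polytope.\\
Euclidean envelopes inherit regularity from their data up to the class $C^{1,1}$; see \cite{CNS,DF,KK}. In general they gain none in the free region, since every convex function of one coordinate solves the governing equation $\det\Hess u=0$.

On a Hadamard manifold, the natural candidate for an affine function is
\begin{equation}\label{f0}
f_0(x):=\langle p,\exp_{x_0}^{-1}x\rangle,\qquad p\in T_{x_0}M\setminus\{0\}.
\end{equation}
Wang, Li and Yao \cite{WLY} showed that on the Poincar\'e plane $f_0$ is not even quasi-convex, and that the radial parallel translates of $p$ do not form a gradient field. By \cite{KLLN}, all the functions \eqref{f0} are affine only in Euclidean space. Thus the usual arguments for {\bf(a)} and {\bf(b)} are unavailable. Confirming a conjecture of Berger \cite[Note 6.1.3.1]{Berger}, Lytchak and Petrunin \cite{LP} proved that in a generic manifold of dimension at least three the convex hull of three points need not be closed. Criscitiello and Boumal \cite[Section 8]{CB} found that the natural conditions for interpolation by convex functions are insufficient in hyperbolic space. As for regularity, first-order properties of closed convex hulls are studied in \cite{Borbely,GHRS}, and their curvature in \cite[Section 6]{GS}. Certain regularized envelopes on hyperbolic space are shown to be $C^{1,1}$ in \cite{ABP}. We know of no result in this setting that goes beyond $C^{1,1}$. This leaves the following problems.

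{\bf Problem 1} What does $u$ look like near a point of the free region at which {\bf(a)} fails?

{\bf Problem 2} How many affine segments can $u$ have?

{\bf Problem 3} What replaces {\bf(b)}? In particular, what is the closed convex hull of three points in $M\times\IR$?

Our first aim is to treat Problems 1 and 2 on surfaces whose Gauss curvature $K$ does not vanish. There the lack of affine functions is a source of regularity. With no smoothness assumption on $F$, \emph{the envelope is $C^\infty$ near every point of the free region which lies on no affine segment}. Moreover, affine segments are exceptional: they are curves of steepest descent, and their slopes form a set of Hausdorff dimension at most $1/2$ (Theorem \ref{main}). Off these segments, $\grad u$ is parallel along the level curves of $\|\grad u\|$. The curves move by an anisotropic curve shortening flow, which runs forward in the time $\|\grad u\|$ if $K<0$ and backward if $K>0$.

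Our second aim is to treat Problem 3 when $M$ is a Hadamard surface with $K<0$. The spaces $M\times\IR$ include the manifold of real positive definite $2\times2$ matrices with its affine-invariant metric. We show that the closed convex hull of $m$ points, if it has interior points, has a $C^\infty$ boundary outside these $m$ points and at most $4m$ geodesic segments (Theorem \ref{hull}). For three points, the boundary consists of the three edges and two $C^1$ discs, each $C^\infty$ off at most one segment (Corollary \ref{three}). We do not decide whether the discs are smooth across these last segments.

The proof of smoothness uses the classical Lipschitz regularization $\min_y\{u(y)+\tau\dd(y,z)\}$, regarded as a function of both $z$ and $\tau$. It plays the role that the partial Legendre transform plays for planar Monge--Amp\`ere equations (see, e.g., \cite{Guan}), and we handle its second derivatives as one does for $c$-transforms in optimal transport \cite{MTW}. The new point is that it solves a uniformly parabolic equation when $K\ne0$.

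Section 2 collects the notation and the standard results that we use. Section 3 contains the regularity theorem and examples which delimit it. Convex hulls of finite sets are described in Section 4.

\section{Notation and preliminaries}

From now on $M$ is a $C^\infty$ Riemannian surface, not necessarily complete, with distance $\dd$, connection $\nabla$ and Gauss curvature $K$. Our sign convention for the curvature tensor is $R(X,Y)Z=K(\langle Y,Z\rangle X-\langle X,Z\rangle Y)$. Along a unit speed geodesic with unit normal $N$, the normal Jacobi fields are the fields $jN$ with
\begin{equation}\label{jac}
j''+Kj=0.
\end{equation}
We refer to \cite{Sakai} for Riemannian geometry and to \cite{Udriste} for convex functions.

Let $\Omega\subseteq M$ be open. A function $u:\Omega\to(-\infty,+\infty]$ is convex if it is convex along every geodesic in $\Omega$. If $u(x)$ is finite, the subdifferential $\partial u(x)$ consists of all $p\in T_xM$ such that
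\begin{equation}\label{sub}
u(\gamma(1))\ge u(x)+\langle p,\dot\gamma(0)\rangle
\end{equation}
for every geodesic $\gamma:[0,1]\to\Omega$ with $\gamma(0)=x$. A smooth function $\psi$ \emph{touches $u$ from below at $x$} if $u(x)$ is finite and $u-\psi$ has a local minimum at $x$. In that case $\grad\psi(x)\in\partial u(x)$.

A finite convex function $u$ is locally Lipschitz. The sets $\partial u(x)$ are nonempty, compact and convex, the graph of $\partial u$ is closed, and the directional derivative $u'(x;\cdot)$ is the support function of $\partial u(x)$. The function is differentiable exactly where $\partial u$ is a singleton, and it is $C^1$ on any open set of such points.

\begin{definition}
Let $u$ be convex on $\Omega$.

{\rm(a)} An affine segment of $u$ is a compact geodesic segment of positive length in $\Omega$ along which $u$ is finite and affine. Its slope is the absolute value of the derivative of $u$ with respect to arc length.

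{\rm(b)} The function $u$ is maximal if it is finite and no smooth function with positive definite Hessian touches it from below at any point.
\end{definition}

For convex functions, maximality is the viscosity form of the equation $\det\Hess u=0$. Its relation to envelopes is well known in $\IR^n$ (see \cite{Oberman}), and the local argument carries over.

\begin{proposition}\label{touch}
Let $u$ be the envelope \eqref{env}. If a smooth function $\psi$ with positive definite Hessian touches $u$ from below at $x$, then $x$ is a contact point. In particular, $u$ is maximal on the free region.
\end{proposition}

\begin{proof}
Suppose that $\psi(x)=u(x)<F(x)$. Choose $\varepsilon,\delta>0$ so small that, on the ball of radius $2\delta$ about $x$, we have $\psi\le u$ and the function $\tilde\psi:=\psi+\varepsilon(\delta^2-\dd^2(x,\cdot))$ is convex and at most $F$. Then $\tilde\psi\le u$ where $\delta\le\dd(x,\cdot)<2\delta$. Replace $u$ by $\max\{u,\tilde\psi\}$ on the ball. The new function is lower semicontinuous, has the same domain as $u$ and is locally convex, so it is convex. It is at most $F$ and exceeds $u$ at $x$, contrary to \eqref{env}.
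\end{proof}

Note that $x$ may be a boundary point of ${\rm dom}\,u$ here. We also need three standard facts on linear parabolic equations. They are the Krylov--Safonov estimate \cite{KS}, the interior Schauder estimates and the strong maximum principle; see \cite{Lieberman} for all three. We write $C^{k+\alpha}$ for the parabolic H\"older classes.

\begin{proposition}\label{pde}
On an open square $Q$ in the $(s,\tau)$-plane, consider the equation
$$w_{ss}=a_2w_\tau+a_1w_s+a_0w+g,$$
where $a_0,a_1,a_2,g$ are bounded and measurable, and $a_2$ has one sign and is bounded away from zero. Let $w$ be Lipschitz, with $w_{ss}\in L^\infty(Q)$, and satisfy the equation almost everywhere.

{\rm(i)} On compact subsets of $Q$, the function $w$ satisfies a H\"older estimate which depends only on the subset, on $\sup|w|$ and on the above bounds.

{\rm(ii)} If $a_0,a_1,a_2,g\in C^{k+\alpha}$, with $k\ge0$ an integer and $0<\alpha<1$, then $w\in C^{k+2+\alpha}$ locally, with a corresponding estimate.

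{\rm(iii)} If $g=0$, the coefficients and $w$ are smooth, $w\ge0$ and $w(s_0,\tau_0)=0$, then $w(\cdot,\tau_0)\equiv0$.
\end{proposition}

\section{Affine segments and smoothness on curved surfaces}

In this section $u$ is a finite convex function on an open set $\Omega\subseteq M$ on which $K$ does not vanish. We begin with a version for functions of the key lemma of Lytchak and Petrunin \cite[2.1]{LP}.

\begin{lemma}\label{seg}
Let $\gamma$ be a unit speed geodesic in $\Omega$, defined on an open interval, with unit normal $N$. Suppose that $(u\circ\gamma)'$ is a constant $\alpha$. Then there are constants $\beta_+,\beta_-\ge0$ such that
\begin{equation}\label{subseg}
\partial u(\gamma(t))=\{\alpha\dot\gamma(t)+\beta N(t):\ -\beta_-\le\beta\le\beta_+\}\quad\mbox{for all }t.
\end{equation}
In particular, $\alpha\dot\gamma(t)$ is the subgradient of least norm. If $K>0$ along $\gamma$, then $\beta_+=\beta_-=0$.
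\end{lemma}

\begin{proof}
Every subgradient at $\gamma(t)$ has tangential component $\alpha$, so \eqref{subseg} holds with $\beta_\pm(t):=u'(\gamma(t);\pm N(t))$. Let $j$ be a solution of \eqref{jac} which is positive on a compact subinterval. There $\pm jN$ is the variation field of a family of geodesics $\gamma_\varepsilon$. The convex functions $(u\circ\gamma_\varepsilon-u\circ\gamma)/\varepsilon$ converge to $j\beta_\pm$ as $\varepsilon\downarrow0$, so $j\beta_\pm$ is convex.

It follows that $\beta_\pm$ is locally Lipschitz and has a second order Taylor expansion almost everywhere. At such a point choose $j=1$ and $j'=\lambda$. Then
$$\beta_\pm''+2\lambda\beta_\pm'-K\beta_\pm\ge0\quad\mbox{for every }\lambda\in\IR.$$
Hence $\beta_\pm'=0$ almost everywhere, so $\beta_\pm$ is constant and $K\beta_\pm\le0$. This proves the lemma if $K<0$. If $K>0$, it remains to note that $\beta_++\beta_-\ge0$.
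\end{proof}

For the next two lemmas, assume that $u$ is maximal. Fix $x_0\in\Omega$ and $p_0\in\partial u(x_0)\setminus\{0\}$ such that
\begin{equation}\label{good}
u(\exp_{x_0}tp_0)>u(x_0)+t\|p_0\|^2\quad\mbox{for all small }t\ne0.
\end{equation}
Take a strongly convex ball $B\subseteq\Omega$ about $x_0$. We choose it so small that, for $z\in B$, the function $\dd(\cdot,z)$ is smooth on $B\setminus\{z\}$, with positive Hessian in the direction orthogonal to its gradient. Put $\tau_0:=\|p_0\|$, and let $z_0:=\exp_{x_0}(r_0p_0/\tau_0)\in B$ with $r_0>0$ small. Let $z(s)$ be a unit speed geodesic with $z(0)=z_0$ which is orthogonal to the segment from $x_0$ to $z_0$. Finally, let $B_0\subset B$ be a closed ball about $x_0$ which misses $z_0$. For $\sigma=(s,\tau)$ near $\sigma_0:=(0,\tau_0)$, define
\begin{equation}\label{transform}
c(y,\sigma):=\tau\,\dd(y,z(s)),\qquad v(\sigma):=\min_{y\in B_0}\{u(y)+c(y,\sigma)\}.
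\end{equation}

For $(y,s)$ near $(x_0,0)$, let $e_1$ be the gradient of $\dd(\cdot,z(s))$ at $y$, and complete it to a smooth orthonormal frame $e_1,e_2$. Write $\xi=\xi_1e_1+\xi_2e_2$ for $\xi\in T_yM$. Define smooth functions $\ell$, $\mu$ and $k$ of $(y,s)$ by
\begin{equation}\label{lmk}
{\rm Hess}_y\dd\,(\xi,\xi)=\ell\xi_2^2,\qquad\partial_se_1=\mu e_2,\qquad k:=\dd_{ss}-\frac{\mu^2}{\ell},
\end{equation}
where $\dd$ stands for $\dd(y,z(s))$. We have $\ell>0$. Also $\mu\ne0$, because $\dot z$ is transversal to the geodesic from $y$ and there are no conjugate points in $B$. The mixed derivative $c_{\sigma y}$ is therefore the invertible linear map
$$J:T_yM\to\IR^2,\qquad J\xi=(\tau\mu\xi_2,\ \xi_1).$$
So the equation $c_\sigma(y,\sigma)=q$ has a unique solution $y=\mathcal Y(\sigma,q)$ near $x_0$ for $(\sigma,q)$ near $(\sigma_0,q_0)$, where $q_0:=(0,r_0)$. The map $\mathcal Y$ is smooth.

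\begin{lemma}\label{dual}
The function $v$ is $C^\infty$ near $\sigma_0$. For $\sigma$ near $\sigma_0$, the minimum in \eqref{transform} is attained only at $Y(\sigma):=\mathcal Y(\sigma,Dv(\sigma))$, and $Y(\sigma_0)=x_0$.
\end{lemma}

\begin{proof}
The gradient of $c(\cdot,\sigma_0)$ at $x_0$ is $-p_0$, so $x_0$ minimizes the convex function $u+c(\cdot,\sigma_0)$. A second minimizer would give a segment issuing from $x_0$ on which the sum is constant and both terms are affine. By \eqref{lmk} its direction would be $\pm p_0$, contrary to \eqref{good}. Thus $x_0$ is the only minimizer. By compactness, all minimizers lie as close to $x_0$ as we wish if $\sigma$ lies in a small enough square $Q$ centered at $\sigma_0$.

As a minimum of uniformly smooth functions, $v$ is Lipschitz and semiconcave on $Q$. Where $v$ is differentiable, each minimizer $y$ satisfies $c_\sigma(y,\sigma)=Dv(\sigma)$, so it is unique and equals $\mathcal Y(\sigma,Dv(\sigma))$. It therefore suffices to prove that $v$ is smooth. We first show that $v_{ss}\in L^\infty(Q)$ and
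\begin{equation}\label{parabolic}
v_{ss}=\Phi(\sigma,Dv)\quad\mbox{a.e. in }Q,\qquad\mbox{where }\ \Phi(\sigma,q):=\tau\,k(\mathcal Y(\sigma,q),s).
\end{equation}

\emph{Step 1: the lower bound.} Let $y$ and $y'$ be minimizers for $(s,\tau)$ and $(s+h,\tau)$, and let $\xi:=\exp_y^{-1}y'$. Since $-\tau e_1\in\partial u(y)$, inequality \eqref{sub} gives $u(y')\ge u(y)-\tau\xi_1$. Hence
$$v(s+h,\tau)-v(s,\tau)\ge\tau G(\xi_1,\xi_2,h),$$
where
$$G(\xi_1,\xi_2,h):=\dd(\exp_y\xi,z(s+h))-\dd(y,z(s))-\xi_1.$$
The point $\exp_y(\xi_1e_1)$ lies on the geodesic ray from $z(s)$ through $y$. By the Gauss lemma and the first variation formula, for \emph{every} small $\xi_1$ we have
$$G=0,\qquad G_{\xi_2}=0,\qquad G_h=\dd_s(y,z(s))\qquad\mbox{at }(\xi_1,0,0).$$
Put $\delta:=\|\xi\|+|h|$. Taylor's formula in $(\xi_2,h)$ yields
$$G=\dd_sh+\tfrac12\big(\ell\xi_2^2+2\mu\xi_2h+\dd_{ss}h^2\big)+O\big(\delta(\xi_2^2+h^2)\big),$$
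with coefficients evaluated at $(y,s)$ and a uniform error term. Since $\delta$ is small, completing the square in $\xi_2$ gives
\begin{equation}\label{lower}
v(s+h,\tau)\ge v(s,\tau)+\tau\dd_sh+\tfrac\tau2\big(k(y,s)-C\delta\big)h^2.
\end{equation}
So $v(\cdot,\tau)$ is uniformly semiconvex as well as semiconcave, and $v_{ss}\in L^\infty(Q)$. By Alexandrov's theorem, $v$ has a second order Taylor expansion at almost every $\sigma$. Fix such a point. Its minimizer $y$ is unique, so $y'\to y$ as $h\to0$, and \eqref{lower} gives $v_{ss}\ge\tau k(y,s)$.

\emph{Step 2: the upper bound.} The function $u(y)+c(y,\cdot)-v$ is nonnegative and vanishes at $\sigma$. Hence the matrix
\begin{equation}\label{matrix}
A:=c_{\sigma\sigma}(y,\sigma)-D^2v(\sigma)
\end{equation}
is positive semidefinite. Suppose that $v_{ss}>\tau k$, that is, $A_{11}<\tau\mu^2/\ell$. Choose $\varepsilon>0$ so that $\tilde A:=A+\varepsilon I$ still satisfies $\tilde A_{11}<\tau\mu^2/\ell$. Let $\varphi$ be the second order Taylor polynomial of $v$ at $\sigma$ minus $\frac\varepsilon2|\cdot-\sigma|^2$, so that $\varphi\le v$ near $\sigma$. With $L:=-\tilde A^{-1}J$, define
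$$\psi(\exp_y\xi):=\varphi(\sigma+L\xi)-c(\exp_y\xi,\sigma+L\xi).$$
By \eqref{transform}, $\psi$ touches $u$ from below at $y$. Moreover,
$$\Hess\psi(\xi,\xi)=-\tau\ell\xi_2^2-2\,J\xi\cdot L\xi-\tilde AL\xi\cdot L\xi=\tilde A^{-1}J\xi\cdot J\xi-\tau\ell\xi_2^2.$$
This is positive if $\xi_2=0$ and $\xi\ne0$. It is also positive if $\xi_2\neq0$, because the Cauchy--Schwarz inequality gives
$$\tilde A^{-1}J\xi\cdot J\xi\ge(\tau\mu\xi_2)^2/\tilde A_{11}>\tau\ell\xi_2^2.$$
This contradicts maximality, and \eqref{parabolic} follows.

\emph{Step 3: parabolicity.} For $r$ near $r_0$, the point $\mathcal Y(\sigma_0,(0,r))$ lies at distance $r$ on the geodesic from $z_0$ through $x_0$. Along this geodesic let $j_1,j_2$ solve \eqref{jac} with $j_1(0)=j_2'(0)=1$ and $j_1'(0)=j_2(0)=0$. Then $j_1j_2'-j_1'j_2=1$. If the endpoints move along orthogonal geodesics with signed speeds $\alpha$ and $\beta$, the second variation of their distance is $[jj']_0^r$, where $j$ solves \eqref{jac} with $j(0)=\alpha$ and $j(r)=\beta$. This equals
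$$\big(j_1(r)\alpha^2-2\alpha\beta+j_2'(r)\beta^2\big)/j_2(r).$$
Thus $\dd_{ss}=j_1/j_2$, $\mu^2=1/j_2^2$ and $\ell=j_2'/j_2$, so that $k=j_1'/j_2'$. Differentiating in $r$, we obtain
\begin{equation}\label{key}
\frac{\partial\Phi}{\partial q_2}(\sigma_0,q_0)=-\frac{\tau_0K(x_0)}{j_2'(r_0)^2}\ne0.
\end{equation}

\emph{Step 4: smoothness.} By \eqref{key} we may shrink $Q$ so that $Dv$ takes its values in a disc about $q_0$ on which $\partial\Phi/\partial q_2$ is bounded away from zero. Let $w$ be a difference quotient of $v$ in either coordinate direction. By \eqref{parabolic}, on a slightly smaller square,
$$w_{ss}=a_2w_\tau+a_1w_s+g\quad\mbox{a.e.},$$
where $a_2$, $a_1$ and $g$ are averages over line segments of $\partial\Phi/\partial q_2$, $\partial\Phi/\partial q_1$ and a $\sigma$-derivative of $\Phi$. Proposition \ref{pde}(i) applies with bounds independent of the step size, so $Dv$ is locally H\"older continuous. If $Dv\in C^{n+\alpha}$ locally, then $a_2,a_1,g$ are locally bounded in $C^{n+\alpha}$, uniformly in the step size. Proposition \ref{pde}(ii) then gives $Dv\in C^{n+2+\alpha}$ locally. By induction, $v$ is $C^\infty$.
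\end{proof}

Smoothness of $v$ does not yet give smoothness of $u$, since $Y$ may be degenerate. The strong maximum principle shows that this can happen only along an affine segment.

\begin{lemma}\label{invert}
One of the following holds.

{\rm(i)} The point $x_0$ is an interior point of an affine segment.

{\rm(ii)} Near $x_0$, the function $u$ is $C^\infty$, its gradient is nonzero, and its Hessian has rank one, with kernel transversal to $\grad u$. The function $\tau:=\|\grad u\|$ has no critical points, and $\grad u$ is parallel along its level curves. If $N$ is a unit normal of these curves and $\kappa N$ is their curvature vector, then their normal velocity with respect to $\tau$ is $VN$, where
\begin{equation}\label{flow}
V=-\frac{\tau\,\kappa}{K\langle\grad u,N\rangle^2}\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Put $P(\sigma):=-\tau e_1(Y(\sigma),s)$, so that $\|P\|=\tau$. The function $u\circ Y=v-c(Y,\cdot)$ is smooth. Since $Dv=c_\sigma(Y,\cdot)$, we have
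\begin{equation}\label{lag}
D(u\circ Y)=\langle P,DY\rangle\qquad\mbox{and}\qquad J\,DY=-A,
\end{equation}
with $A$ as in \eqref{matrix}. By \eqref{parabolic}, $A_{11}=\tau\mu^2/\ell$. Hence $\langle Y_s,e_2\rangle=-\mu/\ell\ne0$, and \eqref{lmk} gives
\begin{equation}\label{parallel}
\nabla_sP=-\tau\big(\ell\langle Y_s,e_2\rangle+\mu\big)e_2=0.
\end{equation}
So the curves $Y(\cdot,\tau)$ are regular and transversal to $P$, and $P$ is parallel along them. Let $X$ and $N$ be their unit tangent and normal, and write
$$\nabla_XX=\kappa N,\qquad Y_\tau=VN+WX.$$
Then $\langle P,N\rangle\ne0$. Since $\det J\,\det DY=\det A\ge0$, either $V\ge0$ or $V\le0$ throughout a neighborhood of $\sigma_0$.

The symmetry of the second derivatives of $u\circ Y$ gives $\langle\nabla_\tau P,Y_s\rangle=\langle\nabla_sP,Y_\tau\rangle=0$. Also $\langle\nabla_\tau P,P\rangle=\tau$. Therefore
\begin{equation}\label{ptau}
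\nabla_\tau P=\frac{\tau}{\langle P,N\rangle}\,N.
\end{equation}
By \eqref{parallel}, $\nabla_s\nabla_\tau P=R(Y_s,Y_\tau)P$. Taking the component along $X$ and dividing by $\|Y_s\|$, we get $-\tau\kappa/\langle P,N\rangle=KV\langle P,N\rangle$. Thus
\begin{equation}\label{kv}
\kappa=aV,\qquad a:=-K\langle P,N\rangle^2/\tau\ne0.
\end{equation}
On the other hand, every smooth family of regular curves obeys the variation formula
$$\kappa_\tau=X(XV)+(\kappa^2+K)V+W\,X\kappa,$$
in which $X$ acts as $\|Y_s\|^{-1}\partial_s$. Substituting \eqref{kv} into $\kappa_\tau$ and $X\kappa$, we see that $V$ solves a homogeneous linear equation with smooth coefficients of the type in Proposition \ref{pde}.

If $V(\sigma_0)=0$, then Proposition \ref{pde}(iii) gives $V(\cdot,\tau_0)\equiv0$. By \eqref{kv}, the curve $Y(\cdot,\tau_0)$ is a geodesic through $x_0$, up to parametrization. The derivative of $u$ along it with respect to arc length is $\langle P,X\rangle$, which is constant by \eqref{parallel}. So (i) holds.

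If $V(\sigma_0)\ne0$, then $Y$ is a diffeomorphism near $\sigma_0$. Hence $u$ is smooth near $x_0$, and $(\grad u)\circ Y=P$ by \eqref{lag}. The other claims of (ii) follow from \eqref{parallel}, \eqref{ptau} and \eqref{kv}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega$ be an open subset of a Riemannian surface on which $K$ does not vanish. Let $u$ be a maximal convex function on $\Omega$; for example, let $u$ be an envelope \eqref{env} whose free region contains $\Omega$. Let $\Sigma$ be the union of the affine segments of $u$ in $\Omega$, endpoints included.

{\rm(i)} The set $\Sigma$ is closed in $\Omega$, and $u$ is $C^\infty$ on $\Omega\setminus\Sigma$. There it has the properties listed in Lemma \ref{invert}{\rm(ii)}.

{\rm(ii)} Every point at which $u$ is not differentiable is an interior point of an affine segment. If $K>0$ on $\Omega$, then $u\in C^1(\Omega)$.

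{\rm(iii)} The set $E$ of slopes of affine segments has Hausdorff dimension at most $1/2$. The function $u$ is $C^\infty$ near every point $x$ at which it is differentiable with $\|\grad u(x)\|\notin E$.
\end{theorem}

\begin{proof}
(i) Let $x_0\in\Omega\setminus\Sigma$ and $p_0\in\partial u(x_0)$. Suppose that $p_0=0$. Then $x_0$ is a local minimizer, and a strict one because $x_0\notin\Sigma$. For small $\varepsilon>0$, the minimum of $u-\varepsilon\dd^2(x_0,\cdot)$ over a small closed ball about $x_0$ is attained in the interior. This contradicts maximality, so $p_0\ne0$.

Condition \eqref{good} holds, since equality for some small $t\ne0$ would give an affine segment ending at $x_0$. As $x_0\notin\Sigma$, we are in case (ii) of Lemma \ref{invert}. No affine segment meets the neighborhood obtained there. Indeed, its direction would lie in the kernel of $\Hess u$, and by Lemma \ref{seg} it would also be parallel to $\grad u$.

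(ii) Suppose that $\partial u(x_0)$ contains distinct vectors $p_1,p_2$. Choose $p_0$ strictly between them with $\langle p_0,p_2-p_1\rangle\ne0$. Then $p_0\neq0$ and $u'(x_0;\pm p_0)>\pm\|p_0\|^2$, so \eqref{good} holds. Since $u$ is not differentiable at $x_0$, we are in case (i) of Lemma \ref{invert}. If $K>0$, this contradicts the last assertion of Lemma \ref{seg}.

(iii) Let $\gamma_0$ be an affine segment of positive slope in a small strongly convex ball, oriented so that $u$ increases. Through two of its interior points, taken in order, draw short unit speed geodesic arcs $b_0(\xi)$ and $b_1(\eta)$ orthogonal to $\gamma_0$ and pointing to the same side. Put $D(\xi,\eta):=\dd(b_0(\xi),b_1(\eta))$. Let $\mathcal S$ be the set of pairs $(\xi,\eta)$ such that the segment from $b_0(\xi)$ to $b_1(\eta)$ lies in the interior of an affine segment, with $u$ increasing at a rate $\tau(\xi,\eta)>0$. Every affine segment close to $\gamma_0$ gives such a pair. Since $TM$ is second countable, $E\setminus\{0\}$ is covered by countably many sets $\tau(\mathcal S)$. It suffices to treat one of them.

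Let $(\xi,\eta),(\xi',\eta')\in\mathcal S$ have slopes $\tau,\tau'$. If $(\xi'-\xi)(\eta'-\eta)<0$, the two segments cross, since both are graphs over $\gamma_0$ in Fermi coordinates. This is impossible, because by Lemma \ref{seg} both have the direction of the least subgradient at the crossing point. Hence
$$\Delta:=|\xi'-\xi|+|\eta'-\eta|=|(\xi'+\eta')-(\xi+\eta)|.$$
By Lemma \ref{seg}, inequality \eqref{sub} and the first variation formula,
\begin{align*}
u(b_1(\eta'))&\ge u(b_1(\eta))+\tau D_\eta(\xi,\eta)(\eta'-\eta),\\
u(b_0(\xi))&\ge u(b_0(\xi'))-\tau'D_\xi(\xi',\eta')(\xi-\xi').
\end{align*}
Adding these inequalities gives
$$\tau'\big[D(\xi',\eta')+D_\xi(\xi',\eta')(\xi-\xi')\big]\ge\tau\big[D(\xi,\eta)+D_\eta(\xi,\eta)(\eta'-\eta)\big].$$
Both brackets equal $D(\xi,\eta')+O(\Delta^2)$. The slopes are bounded and $D$ is bounded away from zero. By symmetry it follows that $|\tau'-\tau|\le C\Delta^2$. Dividing the range of $\xi+\eta$ into $n$ equal parts, we cover $\tau(\mathcal S)$ by $n$ intervals of length $O(n^{-2})$. So its dimension is at most $1/2$.

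Finally, if $u$ is differentiable at $x\in\Sigma$, then $\|\grad u(x)\|\in E$, by Lemma \ref{seg} and the closedness of the graph of $\partial u$. The last claim now follows from (i).
\end{proof}

\begin{example}{\rm
The set $\Sigma$ cannot be omitted from Theorem \ref{main}. On the Poincar\'e plane $\IH$, the distance to a complete geodesic is maximal and is not differentiable along that geodesic. The distance $r$ to a geodesic segment is maximal outside the segment. It is not $C^2$ there, since the curvature of its level curves jumps from $\tanh r$ to $\coth r$.

In dimension three, the absence of affine segments does not by itself give smoothness. Let $u$ be maximal and without affine segments on an open set $\Omega\subset\IH$; Corollary \ref{three} provides such functions. Then $u(x)+t^2+|t|$ is convex and maximal on $\Omega\times\IR$ and has no affine segments, but it is not differentiable.}
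\end{example}

\section{Convex hulls of finite sets over Hadamard surfaces}

In this section $M$ is a Hadamard surface, that is, complete and simply connected, and $K<0$ everywhere. The first lemma shows that an affine segment can have its upper end only at a contact point, which then determines its direction.

\begin{lemma}\label{top}
Let $u$ be the envelope \eqref{env}, and let $\gamma$ be a unit speed geodesic with $\gamma(0)$ in the interior of ${\rm dom}\,u$. Suppose that $u\circ\gamma$ is affine with derivative $\tau>0$ on some interval $[0,t]$, $t>0$, and that the supremum $T$ of such $t$ is finite. Then $x:=\gamma(T)$ is a contact point, and $\tau\dot\gamma(T)$ is the unique element of least norm in $\partial u(x)$.
\end{lemma}

\begin{proof}
We may assume that $u(\gamma(0))=0$ and $\tau=1$. By convexity and lower semicontinuity, $u(\gamma(t))=t$ on $[0,T]$ and $u(\gamma(t))>t$ for $t>T$.

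Use polar coordinates $(r,\theta)$ about $\gamma(0)$ in which $\gamma$ is the ray $\theta=0$. Let $j$ solve \eqref{jac} along $\gamma$ with $j(0)=0$ and $j'(0)=1$, and put $H(t):=j(t)j'(t)/t$. Since $K<0$, the function $j$ is strictly convex for $t>0$, so $H$ is strictly increasing. Let $L_t$ be the geodesic orthogonal to $\gamma$ at $\gamma(t)$. At signed arc length $s$ on $L_t$ we have $r=t+\frac{j'(t)}{2j(t)}s^2+O(s^3)$ and $\theta=s/j(t)+O(s^2)$. So near $\gamma$ this geodesic has the equation
$$r=R_t(\theta)=t\big(1+\tfrac12H(t)\theta^2+O(\theta^3)\big).$$

Fix a small $t_0\in(0,T)$. By Lemma \ref{seg}, $\dot\gamma(t_0)\in\partial u(\gamma(t_0))$, so $u\ge t_0$ on $L_{t_0}$. Convexity along the rays from $\gamma(0)$ gives
$$u\ge\phi:=t_0\,r/R_{t_0}(\theta)\quad\mbox{near }x.$$
Thus $\phi$ touches $u$ from below at $x$, and $\dot\gamma(T)=\grad\phi(x)\in\partial u(x)$. Every $p\in\partial u(x)$ satisfies $\langle p,\dot\gamma(T)\rangle\ge1$, by \eqref{sub} applied backward along $\gamma$. This proves the claim about the least norm.

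Let $\rho_t$ be the signed distance from $L_t$, increasing along $\gamma$. It is smooth, depends smoothly on $t$, and is convex where it is positive. The function $\phi-t-\rho_t$ vanishes to first order along $\gamma$, so near $x$ it has the form $\theta^2g_t$, with $g_t$ continuous jointly in $t$ and the point. Evaluating on $L_T$ gives
$$g_T(x)=\tfrac T2\big(H(T)-H(t_0)\big)>0.$$
Fix $t<T$ with $g_t(x)>0$. On a small closed ball $B$ about $x$ we then have $\rho_t>0$ and $w:=u-t-\rho_t\ge0$, and $w$ vanishes exactly on $B\cap\gamma([0,T])$.

Let $x_\varepsilon$ minimize $w-\varepsilon r^2$ over $B$. Then $0\le w(x_\varepsilon)\le\varepsilon(r(x_\varepsilon)^2-T^2)$. As $\varepsilon\downarrow0$, every limit point of $x_\varepsilon$ satisfies $w=0$ and $r\ge T$. Hence $x_\varepsilon\to x$ and $u(x_\varepsilon)\to u(x)$. For small $\varepsilon$, the function $\rho_t+\varepsilon r^2$ has positive definite Hessian and touches $u$ from below at $x_\varepsilon$. By Proposition \ref{touch}, $F(x_\varepsilon)=u(x_\varepsilon)$. Lower semicontinuity now gives $F(x)\le u(x)$.
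\end{proof}

Let $S=\{(x_i,t_i):1\le i\le m\}\subset M\times\IR$, and let $C$ be the smallest closed convex set containing $S$. If $S$ lies in a slice $M\times\{t\}$, or in a plane $L\times\IR$ with $L$ a complete geodesic, then so does $C$, and $C$ has no interior points. We exclude these two cases.

Each complete geodesic divides $M$ into two convex half-planes. So the convex hull of the $x_i$ is a compact geodesic polygon $\Pi$ with angles less than $\pi$, and
$$C=\{(x,t):\ x\in\Pi,\ u(x)\le t\le\bar u(x)\},$$
with $u$ and $-\bar u$ convex and lower semicontinuous. Extend $u$ by $+\infty$ outside $\Pi$. Then $u$ is the envelope of $F(x):=\inf\{t_i:x_i=x\}$, because the epigraph of every function admitted in \eqref{env} contains $C$. Its contact points are among the $x_i$. Everything proved for $u$ applies to $-\bar u$ after a reflection of $\IR$.

\begin{lemma}\label{side}
The vertices of $\Pi$ are contact points, and on each side of $\Pi$ the function $u$ is affine between consecutive contact points.
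\end{lemma}

\begin{proof}
Let $y$ be a vertex, and let $q\ne y$ lie on its inner bisector. The restriction of $\dd^2(q,\cdot)$ to $\Pi$ has a strict local maximum at $y$. Hence the minimizers of $u-\lambda\dd^2(q,\cdot)$ over a small closed ball about $y$ tend to $y$ as $\lambda\to\infty$. They are eventually contact points, by Proposition \ref{touch}. As the contact set is finite, $y$ belongs to it.

Next take Fermi coordinates $(t,\rho)$ along a side, with $\Pi\subset\{\rho\ge0\}$. The Hessians of $t$ and $\rho$ are $O(\rho)$. Suppose that $u$ is not affine between two consecutive contact points. Then it lies below the chord, so there is a quadratic polynomial $g(t)$ with $g''>0$ such that $u-g$, restricted to the side, has a strict local minimum at a point $y$ strictly between them. For $\varepsilon,\eta>0$ put
$$\psi:=g(t)-\varepsilon\log(1+\rho/\eta).$$
Let $y_\eta$ minimize $u-\psi$ over the part of $\Pi$ in a small closed ball about $y$. Then
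$$(u-g)(y_\eta)+\varepsilon\log(1+\rho(y_\eta)/\eta)\le(u-g)(y).$$
For fixed $\varepsilon$ and $\eta\downarrow0$ this gives $\rho(y_\eta)\to0$, and then $y_\eta\to y$ by lower semicontinuity. For $\rho\geq0$,
$$\Hess\psi=g''\,dt^2+\varepsilon(\rho+\eta)^{-2}d\rho^2+O(\rho)+O(\varepsilon),$$
uniformly in $\eta$. This is positive definite at $y_\eta$ if first $\varepsilon$ and then $\eta$ is small. By Proposition \ref{touch}, the $y_\eta$ are contact points, and hence so is $y$. This is a contradiction.
\end{proof}

\begin{theorem}\label{hull}
Let $M$ be a Hadamard surface with $K<0$. Let $S$ be a set of $m$ points of $M\times\IR$ which lies neither in a slice $M\times\{t\}$ nor in a plane $L\times\IR$ over a geodesic $L$.

{\rm(i)} In the interior of $\Pi$, the function $u$ is $C^\infty$ outside the contact points and at most $m$ affine segments.

{\rm(ii)} In the interior of $\Pi$, the function $u$ is $C^1$ outside the contact points and the affine segments which join two contact points.

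{\rm(iii)} The closed convex hull $C$ has interior points, and $\partial C$ is a $C^\infty$ surface outside $S$ and at most $4m$ geodesic segments.
\end{theorem}

\begin{proof}
Let $\Omega$ be the free region, that is, the interior of $\Pi$ without the contact points.

(i) Let $t_*:=\min_it_i$, and suppose that $m_0$ points of $S$ have height $t_*$. Let $Z$ be the convex hull of their projections. For small $\varepsilon>0$, the convex function $t_*+\varepsilon\dd(\cdot,Z)$ is at most $F$, and hence at most $u$. So $Z$ is the set of minimizers of $u$. By Lemma \ref{seg}, every affine segment of slope zero in $\Omega$ lies in $Z$. The function $u$ is constant on $Z$, and $\partial Z$ is a single contact point or a union of at most $m_0$ affine segments.

By Lemma \ref{top}, an affine segment of positive slope in $\Omega$ extends upward to a contact point $x_i\notin Z$. It lies in the longest affine segment which leaves $x_i$ in the direction opposite to the least subgradient at $x_i$. There are at most $m-m_0$ segments of this kind. Assertion (i) now follows from Theorem \ref{main}(i).

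(ii) Suppose that $u$ is not differentiable at $y\in\Omega$. By Theorem \ref{main}(ii), $y$ is an interior point of an affine segment. Extend it to a longest affine segment $I\subset\Pi$, and let $y'$ be an endpoint of $I$. The interior of $I$ lies in the interior of $\Pi$. By Lemma \ref{seg} and passage to the limit in \eqref{sub}, the set $\partial u(y')$ contains a nondegenerate interval orthogonal to $I$.

Suppose that $y'$ is not a contact point. Then it is an interior point of an affine segment $I'$. This follows from Theorem \ref{main}(ii) if $y'\in\Omega$, and from Lemma \ref{side} if $y'\in\partial\Pi$. All subgradients at $y'$ have the same component along $I'$. So $I'$ is tangent to $I$ and prolongs it, which is impossible. Thus both ends of $I$ are contact points.

(iii) If the nonnegative concave function $\bar u-u$ vanished at an interior point of $\Pi$, it would vanish on $\Pi$. Then $u$ would be affine along every geodesic in $\Pi$. Lemma \ref{seg}, applied in two directions, would make $u$ constant, and $S$ would lie in a slice. Hence $u<\bar u$ in the interior of $\Pi$. So $C$ has interior points, and $\partial C$ is a topological sphere.

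This sphere is the union of the graphs of $u$ and $\bar u$ over the interior of $\Pi$ and of the sets $C\cap(e\times\IR)$, where $e$ runs over the sides of $\Pi$. By (i), each graph is smooth outside $S$ and at most $m$ geodesic segments. By Lemma \ref{side}, each set $C\cap(e\times\IR)$ is a segment or a convex polygon in the flat strip $e\times\IR$, with vertices in $S$. The interior of such a polygon is a smooth surface, and it is open in $\partial C$ by invariance of domain. A point of $S$ lies over at most two sides, so these sets have at most $2m$ edges in all. This gives at most $4m$ segments.
\end{proof}

For three points the description is more precise.

\begin{corollary}\label{three}
Let $M$ be a Hadamard surface with $K<0$. Take three points of $M\times\IR$ whose projections do not lie on a geodesic of $M$ and whose heights are not all equal. Then the boundary of their closed convex hull consists of the three geodesic edges and two open discs of class $C^1$. Outside at most one geodesic segment, which issues from a vertex, each disc is $C^\infty$, has second fundamental form of rank one, and contains no geodesic segment of $M\times\IR$.
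\end{corollary}

\begin{proof}
By Lemma \ref{side}, the part of $C$ over $\partial\Pi$ consists of the three edges. By Theorem \ref{hull}(ii), the graphs of $u$ and $\bar u$ over the open triangle are $C^1$. It suffices to consider $u$. Its set of minimizers is a vertex or a side, so all affine segments in the open triangle have positive slope.

Number the points so that $t_1$ is the least height and $\tau:=\min_{i=2,3}(t_i-t_1)/\dd(x_1,x_i)$ is attained for $i=2$. No affine segment of positive slope has its upper end at $x_1$, nor at $x_2$ if $\tau=0$. If $\tau>0$, then $t_1+\tau\dd(x_1,\cdot)\le u$, with equality on the side from $x_1$ to $x_2$. So the least subgradient at $x_2$ is tangent to this side. By Lemma \ref{top}, all affine segments in the open triangle therefore lie in a single affine segment issuing from $x_3$. Theorem \ref{main}(i) gives the remaining assertions, since the second fundamental form of the graph is a nonzero multiple of $\Hess u$.
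\end{proof}

Any three points of hyperbolic $n$-space $\IH^n$ lie in a totally geodesic plane. So Corollary \ref{three} also describes the closed convex hull of three points of $\IH^n\times\IR$ satisfying the same two conditions, with the boundary taken in the corresponding copy of $\IH\times\IR$.

\end{document}
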